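\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Gl}{\Gamma_{\mathrm{lin}}}
\newcommand{\Gh}{\Gamma_{\mathrm{hist}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Universal training in continuous-time mean-variance portfolio allocation: the exact Sharpe exponent of wealth feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In universal training for mean-variance (MV) portfolio allocation, a basket of stocks is drawn at random in each episode, and one policy, which sees only time and current wealth, has to serve every basket. We ask how well such a policy can do. For any finite family of market prices of risk, we determine the exact exponential growth rate of the best Sharpe ratio over all wealth feedback policies. The rate is attained by a sequence of digital option hedges, and it can be positive when that of every linear policy is zero. It is also the critical decay rate for Gaussian exploration. Remembering the whole wealth path at most doubles the rate. For families closed under a change of sign, the memoryless policy retains at least the fraction $0.6087\ldots$, and this constant is sharp. In large markets the rate is bounded by a largest eigenvalue, so stock selection brings no gain that grows with the number of stocks. For randomly relabelled stocks, we find the sharp threshold below which equal weighting is exactly optimal at every horizon.
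\end{abstract}

\section{Introduction}

The exploratory approach to continuous-time MV allocation \cite{WZZ,WZ} leads to a simple optimal policy. It is Gaussian, its mean is linear in the distance from wealth to a target, and its variance decays exponentially in time. Wang \cite{W} extended this solution to many risky assets and used it to parametrize a reinforcement learning (RL) algorithm, called EMV. If the market price of risk is $\rho\in\R^d$, then $|\rho|^2$ is both the growth rate of the squared Sharpe ratio and the decay rate of the exploration variance.

The main experiments of \cite{W}, however, use a procedure that this theory does not cover. In the \emph{universal} method, every episode is run on a randomly chosen basket of stocks, and a single policy is trained on all of them. The policy is not told which basket it is trading. Its inputs are still time and current wealth. What is the best that such a policy can achieve, and does the linear Gaussian family achieve it?

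The question is not a Bayesian portfolio problem, because the policy cannot carry a posterior. Dynamic programming in time and wealth does not apply either, because what a wealth level says about the basket depends on the policy used earlier. Wealth is at once the quantity being controlled and the only memory available.

The contribution of this work is an exact answer on the exponential scale. Let $K\subset\R^d$ be the finite set of market prices of risk of the baskets, and let $\mathrm{SR}_T$ be the best Sharpe ratio of a wealth feedback policy with horizon $T$. We prove that $\ln(1+\mathrm{SR}_T^2)=\Gamma T+O(\ln T)$, where
\begin{equation}\label{gamma}
\Gamma=\min_{q\in\Delta(K)}\ \max_{|e|\le 1,\ v\ge 0}\ \sum_{\rho\in K}q_\rho\Big(\tfrac12\,(v+e\cdot\rho)_+^2-v^2\Big),
\end{equation}
and $\Delta(K)$ is the set of probability vectors on $K$. The absence of memory enters only through the positive part. If it is deleted, the same formula gives the exponent of policies that remember the entire wealth path. For example, if each of $d$ independent assets has Sharpe ratio $+b$ or $-b$, with unknown signs, the exponents are as follows.
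\begin{center}
\begin{tabular}{cccc}
\toprule
linear feedback & any wealth feedback & wealth history & basket known\\
\midrule
$0$ & $b^2/3$ & $b^2/2$ & $d\,b^2$\\
\bottomrule
\end{tabular}
\end{center}
The upper bound on the Sharpe ratio holds for every measurable feedback under which the wealth equation is well posed. It rests on the fact that a scalar diffusion preserves order: under a memoryless policy, extra upward drift in wealth can never increase the expected squared shortfall. Such a policy can therefore use only one side of the evidence about $\rho$.

\section{Notations \& Background}

\subsection{Exploratory MV problem for one basket}

There are one riskless asset and $d$ risky assets, with invertible volatility matrix $\sigma$ and market price of risk $\rho$. If $u_t$ is the vector of discounted dollar positions, discounted wealth obeys $dX_t=\sigma u_t\cdot(\rho\,dt+dW_t)$, with $X_0=x_0$. We take $a=\sigma u$ as the action. As the state we take the \emph{gap} $Y=w-X$, where $w$ is the Lagrange multiplier of the constraint $\E[X_T]=z$; see \cite{ZL}.

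A \emph{feedback policy} is a Borel probability kernel $\bpi(da;t,y)$ on $\R^d$. Deterministic policies are included as Dirac kernels. Write
\[
m(t,y)=\int a\,\bpi(da;t,y),\qquad s(t,y)=\Big(\int|a|^2\,\bpi(da;t,y)\Big)^{1/2}.
\]
The exploratory dynamics of \cite{W} then read
\begin{equation}\label{sde}
dY_t=-m(t,Y_t)\cdot\rho\,dt-s(t,Y_t)\,dB_t,\qquad Y_0=y_0=w-x_0,
\end{equation}
with $B$ a scalar Brownian motion. Up to an additive constant, the cost at temperature $\lambda>0$ is
\begin{equation}\label{cost}
\E\Big[Y_T^2-\lambda\int_0^T\mathrm{Ent}\big(\bpi(\cdot\,;t,Y_t)\big)\,dt\Big],
\end{equation}
where $\mathrm{Ent}$ is differential entropy. For known $\rho$, Theorem 1 of \cite{W} gives the minimizer $\mathcal N\big(\rho y,\frac\lambda2e^{|\rho|^2(T-t)}I\big)$. Without the entropy term, the minimal cost is $y_0^2e^{-|\rho|^2T}$.

\subsection{Universal MV problem}

Now let $\rho$ be drawn at time $0$, independently of $B$, from a law $\nu$ whose support $K$ has $n<\infty$ points. Let $\nu_{\min}$ be the smallest mass of $\nu$. We write $\E_\rho$ for expectation in the market $\rho$, and $\E_\nu=\sum_\rho\nu_\rho\E_\rho$. This is the population version of universal training, with fresh price noise in every episode.

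The same policy for $a=\sigma u$ is used in all baskets. If the baskets share their volatility matrix, this is just a change of coordinates. Otherwise it means that positions are quoted in units of risk and converted to dollars with the basket's own $\sigma$, which is far easier to estimate than its drift. Dollar positions with unequal covariances are discussed in Appendix \ref{unequal}.

Define
\[
L_T=\inf_{\bpi}\ \E_\nu\big[Y_T^2\mid Y_0=1\big],
\]
where the infimum runs over the admissible feedback policies of Appendix \ref{adm}. An affine change of the wealth variable maps feedback policies to feedback policies. Hence the attainable gains $\xi=X_T-x_0$ are closed under multiplication by real numbers. Since $\min_c\E_\nu(1-c\xi)^2=\mathrm{Var}_\nu(\xi)/\E_\nu\xi^2$, the best Sharpe ratio $\mathrm{SR}_T=\sup\E_\nu\xi/\sqrt{\mathrm{Var}_\nu(\xi)}$ satisfies
\[
1+\mathrm{SR}_T^2=1/L_T .
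\]
Thus $L_T$ determines the whole efficient frontier.

We compare with two other classes of policies. A policy is \emph{linear} if it has the form $\mathcal N(k(t)y,C(t))$, with $k$ bounded and $C\succeq0$ integrable. This class contains the Gaussian family of \cite[Theorem 4]{W}. A \emph{history policy} may depend on the entire past path of $Y$. We denote the corresponding infima by $L_T^{\rm lin}$ and $L_T^{\rm hist}$.

Throughout, $\Phi$ and $\varphi$ are the standard normal distribution function and density, $x_+=\max(x,0)$, and a prime on a vector denotes transposition. For $q\in\Delta(K)$ with mean $\bar\rho_q$ and covariance matrix $\mathrm{Cov}_q$, set
\begin{align*}
g(v,r)&=\tfrac12(v+r)_+^2-v^2,& G(q)&=\max_{|e|\le1,\ v\ge0}\sum_\rho q_\rho\,g(v,e\cdot\rho),\\
h(v,r)&=\tfrac12(v+r)^2-v^2,& H(q)&=\max_{|e|\le1,\ v\in\R}\sum_\rho q_\rho\,h(v,e\cdot\rho).
\end{align*}
Then $\Gamma=\min_qG(q)$. In $H(q)$ the best $v$ is $e\cdot\bar\rho_q$, which gives
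\begin{equation}\label{H}
G(q)\le H(q)=\lambda_{\max}\big(\bar\rho_q\bar\rho_q'+\tfrac12\mathrm{Cov}_q\big).
\end{equation}

\section{Optimal Wealth Feedback}\label{main}

We first describe the policy. By convexity, the maximum defining $G(q)$ may be taken over unit vectors $e$. It may also be restricted to $v\le2\max_K|\rho|$, because $g(v,r)\le g(0,r)$ when $v\ge2|r|$. The minimax theorem and Carath\'eodory's theorem therefore provide $J\le n+1$ unit vectors $e_j$, numbers $v_j\ge0$, and weights $\mu_j>0$ summing to one, such that
\begin{equation}\label{mix}
\sum_{j=1}^J\mu_j\,g(v_j,e_j\cdot\rho)\ge\Gamma\qquad\text{for every }\rho\in K.
\end{equation}
Divide $[0,T)$ into blocks $[t_{j-1},t_j)$ of lengths $\tau_j=\mu_jT$. Put $\ell_0=1$, $\ell_j=\ell_{j-1}/\Phi(-v_j\sqrt{\tau_j})$, and $\mathcal I=\varphi\circ\Phi^{-1}$. In block $j$, take the deterministic action
\begin{equation}\label{digital}
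a(t,y)=e_j\,\frac{\ell_j\,\mathcal I(y/\ell_j)}{\sqrt{t_j-t}}\ \mathbf 1_{\{0<y<\ell_j\}}.
\end{equation}
This is the hedge of a digital option, written as a function of its own value, as in the goal problems of Kulldorff \cite{Kul} and Browne \cite{Bro}. Each block either closes the gap for good or raises it to $\ell_j$. In the second case, the next direction is tried.

\begin{theorem}\label{t1}
For every $T>0$ and every $q\in\Delta(K)$,
\begin{equation}\label{lower}
L_T\ge\exp\big(-T\,G(q)-\KL(q\,|\,\nu)\big).
\end{equation}
The policy (\ref{digital}) is admissible. Started at $Y_0=1$, it satisfies $\E_\rho[Y_T^2]\le C(1+T)^{n+1}e^{-\Gamma T}$ in every market $\rho\in K$, where $C$ depends only on $K$. Consequently,
\[
\nu_{\min}\,e^{-\Gamma T}\ \le\ \frac1{1+\mathrm{SR}_T^2}\ \le\ C(1+T)^{n+1}e^{-\Gamma T}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{p1}.
\end{proof}

For a single basket, (\ref{gamma}) gives $\Gamma=|\rho|^2$, and (\ref{lower}) is an equality. In general, $\Gamma>0$ if and only if $0\notin K$. To see the ``if'' part, take $v=0$ and the two directions $\pm e$, with $e$ orthogonal to no point of $K$. Linear policies need much more. Their exponent turns out to be
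\[
\Gl=|\rho_*|^2,\qquad \rho_*=\text{the point of the convex hull of $K$ nearest to }0,
\]
which is positive only if one portfolio has a positive excess return in all baskets at once.

\section{Exploration and Memory}

\subsection{The critical decay rate of Gaussian exploration}

The policy (\ref{digital}) is singular at the end of each block, depends on $T$, and does not explore. The next theorem removes these features at an arbitrarily small loss in the exponent. It also shows that $\Gamma$ takes over the second role of $|\rho|^2$, as the decay rate of exploration. Let $V_T$ and $V_T^{\rm lin}$ be the infima of (\ref{cost}) under $\E_\nu$, over feedback policies and over linear policies, for fixed $\lambda>0$ and $w$.

\begin{theorem}\label{t2}
\begin{enumerate}
\item[(i)] Let $0\le\beta<\Gamma$. There are a function $m(t,y)$, periodic in $t$ and uniformly Lipschitz in $y$, and a constant $C$ with the following property. For all $T>0$, $\varepsilon\ge0$, $y_0\in\R$ and $\rho\in K$, the policy $\mathcal N\big(m(t,y),\varepsilon e^{\beta(T-t)}I\big)$ satisfies
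\[
\E_\rho[Y_T^2]\le C\big(y_0^2e^{-\beta T}+\varepsilon\big).
\]
\item[(ii)] Let $\beta\ge0$ and $T\ge1$. If an admissible feedback policy has covariance at least $\varepsilon e^{\beta(T-t)}I$ at every $(t,y)$, then
\[
\E_\nu[Y_T^2]\ge\frac{\nu_{\min}\,d\,e^{-\beta}}{2\pi}\ \varepsilon\,e^{(\beta-\Gamma)T}.
\]
\item[(iii)] We have $\nu_{\min}e^{-\Gl T}\le L_T^{\rm lin}\le e^{-\Gl T}$, and
\[
\lim_{T\to\infty}\frac{V_T^{\rm lin}}{T^2}=-\frac{\lambda d}4\,\Gl,\qquad
\limsup_{T\to\infty}\frac{V_T}{T^2}\le-\frac{\lambda d}4\,\Gamma .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{p2}.
\end{proof}

Whenever $\Gamma>\Gl$, the linear Gaussian family is therefore suboptimal at leading order for the entropy-regularized objective as well, at every temperature. The better policy in (i) is still Gaussian, with a variance independent of the state. Only the linearity of the mean is given up.

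\subsection{The price of forgetting}

Put $\Gh=\min_qH(q)$. Let $v_*=0.2760\ldots$ be the unique root of $v\Phi(v)+\varphi(v)=2v$, and let $\kappa=\Phi(v_*)=0.6087\ldots$.

\begin{theorem}\label{t3}
\begin{enumerate}
\item[(i)] For all $T$ and $q$, we have $L_T^{\rm hist}\ge\exp(-TH(q)-\KL(q\,|\,\nu))$. Moreover, $\ln L_T^{\rm hist}=-\Gh T+O(\ln T)$ as $T\to\infty$.
\item[(ii)] We have $\Gl\le\Gamma\le\Gh\le2\Gamma$. Moreover, $\Gamma=\Gl$ if and only if $\Gh=\Gl$.
\item[(iii)] If $K=-K$, then $\Gamma\ge\kappa\,\Gh$. No larger constant is valid for all $d$ and all such $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{p3}.
\end{proof}

By (ii), if memory of the wealth path improves on the linear exponent, then a memoryless nonlinear policy already does. The constants in (ii) and (iii) depend neither on the number of assets nor on the number of baskets.

\section{Large Scale Examples}

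The functions $G$ and $H$ are convex in $q$ and invariant under orthogonal maps. Hence, if a group of orthogonal maps acts transitively on $K$, the uniform distribution minimizes both.

\subsection{Example I: unknown signs}

Let $K=\{-b,b\}^d$ with $b>0$, and let $q$ be uniform. Then $\Gl=0$, and $\Gh=b^2/2$ by (\ref{H}). For a unit vector $e$, the variable $Z=e\cdot\rho$ is symmetric with $\E Z^2=b^2$. For $v\ge0$, the function $x\mapsto(v+\sqrt x)^2+(v-\sqrt x)_+^2$ has derivative $\min(2,1+v/\sqrt x)$, so it is concave. By Jensen's inequality,
\[
\E\,g(v,Z)\le\tfrac14\big((v+b)^2+(v-b)_+^2\big)-v^2,
\]
with equality when $e$ is a coordinate vector. The right side is largest at $v=b/3$, and so $\Gamma=b^2/3$. This proves the table in the Introduction. The policy (\ref{digital}) here trades a single asset, long in the first half of the horizon and short in the second.

\subsection{Example II: randomly selected stocks}

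Consider a universe of $N$ stocks with mean excess returns $b_1,\dots,b_N$, common volatility $\varsigma$, and pairwise correlation $c\in(0,1)$. Let $\bar b$ be the average of the $b_i$, and let $\delta^2=\frac1{N-1}\sum_i(b_i-\bar b)^2$. A basket is a uniformly random ordered list of $d\ge2$ distinct stocks, and $\sigma$ is the symmetric square root of $\varsigma^2((1-c)I+c\mathbf 1\mathbf 1')$. The basket's vector of mean excess returns has expectation $\bar b\mathbf 1$ and covariance $\delta^2(I-\mathbf 1\mathbf 1'/N)$. Taking $q=\nu$ in (\ref{lower}) and (\ref{H}) gives, for every $T$,
\[
\frac{\ln(1+\mathrm{SR}_T^2)}T\le H(\nu)=\max\Big\{\frac{d\bar b^2+\frac12\delta^2(1-d/N)}{\varsigma^2(1-c+cd)},\ \frac{\delta^2}{2\varsigma^2(1-c)}\Big\}.
\]
This is at most $\bar b^2/(c\varsigma^2)+\delta^2/(2\varsigma^2(1-c))$, whatever $d$ is. In contrast, the exponent $|\rho|^2$ for a known basket has mean at least $(d-1)\delta^2/(\varsigma^2(1-c))$. No universal wealth feedback policy recovers this growth in $d$.

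Now let $d=N$, so that baskets differ only in the order of the stocks. Then $\rho\cdot\bar\rho_\nu=|\bar\rho_\nu|^2$ on $K$, and hence $\rho_*=\bar\rho_\nu$. The linear policy $a=\rho_*y$ holds equal dollar amounts of all stocks, and its loss is $e^{-|\rho_*|^2T}$. We have $H(\nu)=|\rho_*|^2$ exactly when
\begin{equation}\label{threshold}
\frac{\delta^2}{1-c}\le\frac{2d\,\bar b^2}{1-c+cd}.
\end{equation}
If (\ref{threshold}) holds, Theorem \ref{t3}(i) with $q=\nu$ shows that equal weighting is \emph{exactly optimal at every horizon}, even among history policies. If (\ref{threshold}) fails, then $\Gh=H(\nu)>\Gl$, and Theorem \ref{t3}(ii) gives $\Gamma>\Gl$. The policy (\ref{digital}) then beats every linear policy by a factor exponential in $T$.

\section{Related Work}

The closest work on MV allocation with a random drift lets the investor observe all prices and run a filter. De Franco, Nicolle and Pham \cite{DNP} solved this Bayesian Markowitz problem, Au \cite{Au} added entropy regularization, and Chen, Yu and Zhao \cite{CYZ} use the posterior to guide exploration. In \cite{DNP,Au} the optimal mean is linear in wealth, with a gain that depends on the belief. That extra state is what a universal policy lacks. Robust exploratory allocation \cite{MZZ} responds to a worst-case market price of risk, and the regret analysis of \cite{HJZ} concerns repeated episodes in one market. Optimality of equal weights under large ambiguity is known in a static setting \cite{PPW}. Condition (\ref{threshold}) is a dynamic statement, in which the competing policies can learn from their gains and losses.

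In RL terms, universal training is domain randomization. For linear-quadratic control, \cite{FLMP,PY} study the optimization of one linear gain over a distribution of systems. Fujinami et al.\ \cite{FLTMP} treat history-dependent linear controllers for families that no static linear gain stabilizes. That periodic controllers help with simultaneous stabilization goes back to \cite{KPT}. For a scalar system with multiplicative observation noise, Ding, Peres, Ranade and Zhai \cite{DPRZ} showed that a nonlinear controller with memory beats all linear ones, and they proved a separate impossibility result. Optimizing over memoryless policies in partially observed problems is hard in general \cite{Lit}, and the cost of limited memory in hypothesis testing is a classical subject \cite{HC}. We know of no earlier determination of the optimal rate over all nonlinear memoryless policies for a problem of the present kind.

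Several of our tools are borrowed. The single block in (\ref{digital}) is from \cite{Kul,Bro}, and it is well known that option-like payoffs can raise Sharpe ratios \cite{GISW}. Lemma \ref{comparison} is a version in law of the one-dimensional comparison theorem \cite{IW}, proved here for measurable coefficients and path-dependent perturbations. The representation of relative entropy by a drift is due to F\"ollmer \cite{Fol}. The proof of Theorem \ref{t3}(iii) uses Gaussian rounding of a semidefinite relaxation, in the spirit of \cite{Nes}.

\section{Conclusions}

We determined the Sharpe exponent of universal wealth feedback, a policy that attains it, and the critical decay rate of exploration. The result tells exactly when the linear Gaussian family has the optimal exponent under universal training. It also shows that a gain from stock selection that grows with $d$ requires inputs other than wealth.

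As in the classical MV theory, leverage is unconstrained here, and the optimal policies accept rare large losses. Two questions are left open. Theorem \ref{t2}(iii) bounds the $T^2$ coefficient of the regularized value from one side only. For dollar positions with unequal covariances, Appendix \ref{unequal} gives an attainable exponent but no matching converse.

\appendix

\section{Admissible Policies and a Common Probability Space}\label{adm}

As in \cite[Appendix B]{W}, a feedback policy is \emph{admissible} if, for every $\rho\in K$ and every initial time and state, (\ref{sde}) has a strong solution, pathwise uniqueness holds, and $\E_\rho\int s(t,Y_t)^2dt<\infty$. When (\ref{cost}) is considered, the cost must also be integrable. For a history policy, $m$ and $s$ are predictable functionals of the path of $Y$, and the same conditions are imposed from time $0$ only.

We use two standard facts \cite[Chapter 21]{Kal}. Pathwise uniqueness implies uniqueness in law. For a feedback policy, existence and uniqueness in law from all initial data imply that every solution is Markov in its filtration.

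Fix an admissible policy, and write $s_t$ and $m_t$ for its coefficients along the path. Put $e_t=m_t/s_t$, with $e_t=0$ where $s_t=0$. Then $|e_t|\le1$ and $m_t=s_te_t$. Solve (\ref{sde}) on Wiener space for one market $\rho_0\in K$, and set $R_t=B_t+\int_0^te_l\cdot\rho_0\,dl$. By Girsanov's theorem, $R$ is a Brownian motion under an equivalent measure $\Q$, and
\[
dY_t=-s_t\,dR_t .
\]
The martingale representation property is preserved by this change of measure, so every $\Q$-martingale is a stochastic integral against $R$. The density of $\Q$ has moments of all orders. By the H\"older and Burkholder--Davis--Gundy (BDG) inequalities, $Y$ is therefore a $\Q$-martingale with $Y_T\in L^p(\Q)$ for all $p<2$.

For a bounded predictable process $r$, define $\PP^r$, with expectation $\E^r$, by
\[
\frac{d\PP^r}{d\Q}=D^r:=\exp\Big(\int_0^Tr_t\,dR_t-\frac12\int_0^Tr_t^2\,dt\Big).
\]
If $r_t=e_t\cdot\rho$, then under $\PP^r$ the process $Y$ solves (\ref{sde}) in the market $\rho$, driven by $B^\rho=R-\int r\,dt$. Thus all markets are realized on one space, with the same processes $Y$ and $e$.

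\section{Proofs}

\subsection{Proof of Theorem \ref{t1}}\label{p1}

The following lemma is the only step of the lower bound that uses the absence of memory.

\begin{lemma}\label{comparison}
Fix an admissible feedback policy and $\rho\in K$. Let $r$ be bounded and predictable, with $r_t\ge e_t\cdot\rho$ everywhere and $r_t=0$ where $s_t=0$. Then $\E^r[f(Y_T)]\le\E_\rho[f(Y_T)]$ for every nondecreasing $f\ge0$.
\end{lemma}
\begin{proof}
By monotone convergence we may assume that $f$ is bounded. We work in the market $\rho$. Two solutions of (\ref{sde}) with the same driving Brownian motion coincide after they first meet. Indeed, switching from one to the other at that time yields a solution, and pathwise uniqueness applies. By continuity, solutions thus preserve the order of their initial states. Hence $U(t,y)=\E_\rho[f(Y_T)\mid Y_t=y]$ is nondecreasing in $y$.

Let $N_t=\E_\rho[f(Y_T)\mid\mathcal F_t]$, a bounded continuous martingale. By the Markov property, $N_t=U(t,Y_t)$ a.s.\ for each $t$. Two nondecreasing functions of one random variable have nonnegative covariance. Therefore, for $t_1<t_2$,
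\[
\E_\rho\big[(N_{t_2}-N_{t_1})(Y_{t_2}-Y_{t_1})\mid\mathcal F_{t_1}\big]=\mathrm{Cov}_\rho\big(U(t_2,Y_{t_2}),Y_{t_2}\mid\mathcal F_{t_1}\big)\ge0 .
\]
Apply this to each interval of a partition of $[t_1,t_2]$, sum, and condition on $\mathcal F_{t_1}$. The martingale part of $Y$ is square integrable and contributes $\E_\rho[\langle N,Y\rangle_{t_2}-\langle N,Y\rangle_{t_1}\mid\mathcal F_{t_1}]$. The terms coming from the drift of $Y$ are bounded in total by $\max|\Delta N|\cdot|\rho|\int_0^Ts_t\,dt$, which tends to $0$ in $L^1$ with the mesh. So $\langle N,Y\rangle$ is a submartingale. It is continuous and of integrable variation, so the martingale part of its Doob--Meyer decomposition vanishes, and it is nondecreasing.

Since $d\langle N,Y\rangle_t=-s_t\,d\langle N,B^\rho\rangle_t$, we obtain $d\langle N,B^\rho\rangle_t\le0$ on $\{s_t>0\}$. By Girsanov's theorem, the drift of $N$ under $\PP^r$ is $(r_t-e_t\cdot\rho)\,d\langle N,B^\rho\rangle_t$. This is nonpositive on $\{s_t>0\}$ and zero on $\{s_t=0\}$. Hence the bounded process $N$ is a $\PP^r$-supermartingale, and $\E^rN_T\le N_0$.
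\end{proof}

\begin{lemma}\label{entropy}
For every admissible feedback policy, every $y_0$ and every $q\in\Delta(K)$,
\[
\E_\nu[(Y_T)_+^2]\ge\big(\E_\Q[(Y_T)_+]\big)^2\exp\big(-TG(q)-\KL(q\,|\,\nu)\big).
\]
For history policies the same inequality holds with $H$ in place of $G$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$. Let $f(y)=(y_++\epsilon)^2$, $c=\E_\Q[(Y_T)_+]+\epsilon$ and $Z=((Y_T)_++\epsilon)/c$. Define $\tilde\Q=Z\cdot\Q$, with expectation $\tilde\E$. By martingale representation, the density process of $\tilde\Q$ is the stochastic exponential of $-\int v\,dR$ for some predictable $v$. Then $R+\int v\,dt$ is a $\tilde\Q$-Brownian motion. Stopping when $\int v^2dt$ reaches a level, applying the conditional Jensen inequality to $x\ln x$, and letting the level grow, we get
\begin{equation}\label{follmer}
\tfrac12\,\tilde\E\int_0^Tv_t^2\,dt\le\tilde\E\ln Z<\infty .
\end{equation}
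The last quantity is finite because $Z\in L^{3/2}(\Q)$. For bounded predictable $r$, we have $\E^rf(Y_T)=c^2\,\tilde\E[ZD^r]$ and $\tilde\E\ln D^r=-\tilde\E\int_0^T(v_tr_t+\frac12r_t^2)\,dt$. Note that $h(v,r)=vr+\frac12r^2-\frac12v^2$. Jensen's inequality and (\ref{follmer}) therefore give
\begin{equation}\label{jensen}
\ln\E^rf(Y_T)\ge2\ln c-\tilde\E\int_0^Th(v_t,r_t)\,dt .
\end{equation}

For a given $\rho\in K$, choose
\[
r_t=\max\big(e_t\cdot\rho,\ -(v_t)_+\big).
\]
This process is bounded by $|\rho|$ and satisfies the hypotheses of Lemma \ref{comparison}. If $v_t\ge0$, then $v_t+r_t=(v_t+e_t\cdot\rho)_+$, so $h(v_t,r_t)=g(v_t,e_t\cdot\rho)$. If $v_t<0$, then $r_t=(e_t\cdot\rho)_+$, so $h(v_t,r_t)\le\frac12r_t^2=g(0,e_t\cdot\rho)$. Lemma \ref{comparison} and (\ref{jensen}) now yield
\[
\ln\E_\rho f(Y_T)\ge2\ln c-\tilde\E\int_0^Tg\big((v_t)_+,e_t\cdot\rho\big)\,dt .
\]
None of $\tilde\Q$, $v$ and $e$ depends on $\rho$. Averaging with the weights $q_\rho$ gives
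\[
\sum_\rho q_\rho\ln\E_\rho f(Y_T)\ge2\ln c-TG(q).
\]
By concavity of the logarithm, the left side is at most $\ln\E_\nu f(Y_T)+\KL(q\,|\,\nu)$. Letting $\epsilon\to0$ proves the first claim. For a history policy, use (\ref{jensen}) with $r_t=e_t\cdot\rho$ and average in the same way.
\end{proof}

We also need the behavior of one digital block.

\begin{lemma}\label{block}
Let $R_t=B_t+rt$ with $r\in\R$, and extend $\mathcal I$ by zero outside $(0,1)$. The equation $dp_t=-\mathcal I(p_t)(\tau-t)^{-1/2}dR_t$ on $[0,\tau]$ has a pathwise unique strong solution from every initial condition, and $\E\langle p\rangle_\tau<\infty$. If $p_0\in(0,1)$, then
\[
p_t=\Phi\Big(\frac{\sqrt\tau\,\Phi^{-1}(p_0)-R_t}{\sqrt{\tau-t}}\Big)\quad(t<\tau),\qquad p_\tau\in\{0,1\},\qquad \PP(p_\tau=1)=\Phi\big(\Phi^{-1}(p_0)-r\sqrt\tau\big).
\]
\end{lemma}
\begin{proof}
It\^o's formula verifies the displayed solution. It stays in $(0,1)$ before time $\tau$, and the coefficient is locally Lipschitz there, so it is unique. Every solution is constant on time intervals that it spends outside $[0,1]$. So one that starts outside $[0,1]$ is constant, and one that starts in $[0,1]$ stays there. In the latter case it is a bounded martingale under the equivalent measure that makes $R$ a Brownian motion. In particular, it is constant if it starts at $0$ or $1$. Under that measure $\langle p\rangle_\tau$ has all moments by BDG, and the Cauchy--Schwarz inequality gives $\E\langle p\rangle_\tau<\infty$. Later initial times are treated identically.
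\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
If $Y_0=1$, then $\E_\Q[(Y_T)_+]\ge\E_\Q[Y_T]=1$, so Lemma \ref{entropy} gives (\ref{lower}). Taking $q$ to minimize $G$, and using $\KL(q\,|\,\nu)\le-\ln\nu_{\min}$, we get $L_T\ge\nu_{\min}e^{-\Gamma T}$.

For the policy (\ref{digital}), apply Lemma \ref{block} in block $j$ with $p=Y/\ell_j$ and $r=e_j\cdot\rho$. The policy is admissible, and $Y_{t_j}\in\{0,\ell_j\}$. If $Y_{t_{j-1}}=\ell_{j-1}$, the block starts from $p=\Phi(-v_j\sqrt{\tau_j})$. Hence
\begin{equation}\label{product}
\E_\rho[Y_T^2]=\prod_{j=1}^J\frac{\Phi\big(-(v_j+e_j\cdot\rho)\sqrt{\tau_j}\big)}{\Phi(-v_j\sqrt{\tau_j})^2}.
\end{equation}
We have $\Phi(-x)\le e^{-x_+^2/2}$ for all $x$, and $\Phi(-x)\ge\varphi(x)/(1+x)$ for $x\ge0$. So the $j$-th factor is at most
\[
2\pi(1+v_j\sqrt{\tau_j})^2\exp\big(-\tau_j\,g(v_j,e_j\cdot\rho)\big).
\]
The upper bound follows from (\ref{mix}) and $J\le n+1$.
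\end{proof}

\subsection{Proof of Theorem \ref{t2}}\label{p2}

\begin{lemma}\label{lip}
Let $0<\gamma<\Gamma$. There are $\tau>0$ and a Borel function $m:[0,\tau)\times\R\to\R^d$, uniformly Lipschitz in $y$ and with $m(t,0)=0$, such that the deterministic policy $m$ satisfies $\E_\rho[Y_\tau^2\mid Y_0=y]\le e^{-\gamma\tau}y^2$ for all $y\in\R$ and $\rho\in K$.
\end{lemma}
\begin{proof}
\emph{Step 1: a scale invariant policy.} Fix $\gamma_1\in(\gamma,\Gamma)$. By Theorem \ref{t1} there is $S>0$ such that, with $\tau_j=\mu_jS$, the product (\ref{product}) is less than $e^{-\gamma_1S}$ for all $\rho\in K$. Repeat the $J$ blocks cyclically. For all $j\ge1$ put $\alpha_j=\Phi(-v_j\sqrt{\tau_j})\le\frac12$ and $\ell_j=\ell_{j-1}/\alpha_j$.

Take $\Lambda>\max_j1/\alpha_j$. In block $j$, the points $\ell_j\Lambda^i$, $i\in\mathbb Z$, divide $(0,\infty)$ into intervals. On such an interval $[A_0,A_1]$, write $p=(y-A_0)/(A_1-A_0)$ and take the action
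\begin{equation}\label{lattice}
e_j\,(A_1-A_0)\,F(t,p),\qquad F(t,p)=\mathcal I(p)/\sqrt{t_j-t}.
\end{equation}
A gap $\ell_{j-1}\Lambda^i$ at the start of block $j$ is interior to $[\ell_j\Lambda^{i-1},\ell_j\Lambda^i]$, with $p=(\alpha_j-\Lambda^{-1})/(1-\Lambda^{-1})$. By Lemma \ref{block}, it moves to an endpoint of this interval. Its mean square is multiplied by a factor that does not depend on $i$ and that tends, as $\Lambda\to\infty$, to the $j$-th factor of (\ref{product}). Fix $\Lambda$ so that the factor for a whole cycle is at most $e^{-\gamma_1S}$ for all $\rho$. Then choose a multiple $\tau$ of $S$ with $\Lambda^2e^{-\gamma_1\tau}<e^{-\gamma\tau}$. We obtain
\begin{equation}\label{strict}
\Lambda^2\,\E_\rho[Y_\tau^2\mid Y_0=1]<e^{-\gamma\tau}\qquad(\rho\in K).
\end{equation}

\emph{Step 2: truncation.} In (\ref{lattice}), replace $F$ by $F_\eta=\min\{F,\eta p,\eta(1-p)\}$. Since $\mathcal I$ is concave, $F_\eta$ is concave in $p$. It lies between $0$ and $\eta\min(p,1-p)$, so it is $\eta$-Lipschitz. The resulting action $m_\eta$ vanishes at the ends of all intervals. Its odd extension to $y\in\R$ is thus $\eta$-Lipschitz, and $m_\eta(t,\Lambda y)=\Lambda m_\eta(t,y)$.

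We claim that (\ref{strict}) holds for $m_\eta$ when $\eta$ is large. Drive all solutions by the same process $R$, with $dR=dB+e_j\cdot\rho\,dt$ in block $j$. Work under the equivalent measure $\Q$ that makes $R$ a Brownian motion. Consider block $j$, and suppose that the initial values $p^\eta$ converge in probability to an initial value $p\in(0,1)$. Fix $t<t_j$. Up to time $t$, the explicit solution of Lemma \ref{block} depends continuously on its initial value and stays in a compact subset of $(0,1)$. On such a set, and up to time $t$, we have $F_\eta=F$ for large $\eta$. Hence $p_t^\eta\to p_t$ in probability. Since $p^\eta$ is a martingale with values in $[0,1]$,
\[
\E_\Q\big(p^\eta_{t_j}-p^\eta_t\big)^2\le\E_\Q\big[p_t^\eta(1-p_t^\eta)\big]\longrightarrow\E_\Q\big[p_t(1-p_t)\big]\qquad(\eta\to\infty).
\]
The limit tends to $0$ as $t\uparrow t_j$. So $p^\eta_{t_j}\to p_{t_j}$ in probability. From $Y_0=1$, the untruncated process begins every block at an interior point of an interval. Induction over the blocks therefore gives $Y_\tau^\eta\to Y_\tau$ in probability. These variables are uniformly bounded, because a block multiplies the gap by at most $\Lambda$. The claim follows. Fix such an $\eta$, and put $m=m_\eta$.

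\emph{Step 3: all initial states.} Let $Y^y$ be the solution started from $y>0$, and choose $i$ with $y\le\Lambda^i\le\Lambda y$. Order preservation and scale invariance give $0\le Y_\tau^y\le\Lambda^iY_\tau^1\le\Lambda y\,Y_\tau^1$. Now use (\ref{strict}). Negative $y$ are covered by oddness, and $y=0$ is a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
(i) Choose $\gamma\in(\beta,\Gamma)$, and extend the function $m$ of Lemma \ref{lip} with period $\tau$. Put $c(t)=d\varepsilon e^{\beta(T-t)}$. The Gaussian policy has $s=(|m|^2+c(t))^{1/2}$, which is Lipschitz in $y$, so the policy is admissible. On a period $[i\tau,(i+1)\tau]\subset[0,T]$, compare $Y$ with the solution $\hat Y$ for $\varepsilon=0$ that starts from $Y_{i\tau}$ and is driven by the same $B$. We have
\[
\big|s(t,y)-|m(t,\hat y)|\big|\le\eta|y-\hat y|+\sqrt{c(t)}.
\]
Gronwall's inequality gives $\E_\rho(Y_t-\hat Y_t)^2\le C_1^2\,c(i\tau)$ on this period, where $C_1$ depends only on $\eta$, $\tau$ and $K$. By Lemma \ref{lip}, the norms $n_i=(\E_\rho Y_{i\tau}^2)^{1/2}$ satisfy
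\[
n_{i+1}\le e^{-\gamma\tau/2}n_i+C_1\sqrt{c(i\tau)}.
\]
Since $\gamma>\beta$, summing a geometric series gives $n_i\le e^{-\gamma i\tau/2}|y_0|+C_2\sqrt{c(i\tau)}$. On the last, incomplete period, Gronwall's inequality gives $\E_\rho Y_T^2\le C_3(n_i^2+\varepsilon)$. This proves (i).

(ii) Reflecting the state and the action if necessary, assume $y_0\ge0$. On $[0,1]$ we have $s_t^2\ge A:=d\varepsilon e^{\beta(T-1)}$. So $\langle Y\rangle$ reaches $A$ at a stopping time $\zeta\le1$. By the Dambis--Dubins--Schwarz theorem, $Y_\zeta$ has law $\mathcal N(y_0,A)$ under $\Q$. Optional sampling gives $\E_\Q[(Y_T)_+]\ge\E_\Q[(Y_\zeta)_+]\ge\sqrt{A/(2\pi)}$. Now apply Lemma \ref{entropy} with $q$ minimizing $G$.

(iii) For a linear policy, It\^o's formula gives
\[
\E_\nu Y_T^2=y_0^2P(0)+\int_0^TP(t)\,\mathrm{tr}\,C(t)\,dt,\qquad
P(t)=\sum_\rho\nu_\rho\exp\int_t^T\big(|k(l)|^2-2k(l)\cdot\rho\big)\,dl .
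\]
Take $q$ with mean $\rho_*$. The $q$-average of the exponents in $P(t)$ is at least $-\Gl(T-t)$, so $P(t)\ge\nu_{\min}e^{-\Gl(T-t)}$. The choice $k\equiv\rho_*$ gives $P(t)\le e^{-\Gl(T-t)}$, because $\rho\cdot\rho_*\ge|\rho_*|^2$ on $K$. This proves the bounds on $L_T^{\rm lin}$. Next,
\[
\min_{C\succ0}\Big\{P\,\mathrm{tr}\,C-\frac\lambda2\ln\det(2\pi eC)\Big\}=\frac{\lambda d}2\ln\frac P{\pi\lambda}.
\]
Inserting the two bounds on $P(t)$ and integrating gives $V_T^{\rm lin}=-\frac{\lambda d}4\Gl T^2+O(T)$.

If $\Gamma>0$, the policy in (i) with $\varepsilon=1$ has bounded terminal cost and total entropy $\frac d4\beta T^2+O(T)$. Letting $\beta\uparrow\Gamma$ proves the bound on $V_T$. If $\Gamma=0$, that bound follows from $V_T\le V_T^{\rm lin}$.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}\label{p3}

\begin{proof}
(i) The lower bound follows from Lemma \ref{entropy}. For the upper bound, choose, as in (\ref{mix}), finitely many unit vectors $e_j$, real numbers $v_j$ and weights $\mu_j$ with $\sum_j\mu_jh(v_j,e_j\cdot\rho)\ge\Gh$ on $K$. Use blocks of lengths $\tau_j=\mu_jT$. Let $R$ be a Brownian motion that has drift $e_j\cdot\rho$ in block $j$ under $\PP_\rho$, and no drift under $\Q$. Set
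\[
Z=\prod_j\frac{\mathbf 1_{E_j}}{\Q(E_j)},\qquad E_j=\big\{|R_{t_j}-R_{t_{j-1}}+v_j\tau_j|\le1\big\}.
\]
We have $\ln\PP_\rho(E_j)=-\frac12\tau_j(v_j+e_j\cdot\rho)^2+O(\ln T)$ and $\ln\Q(E_j)=-\frac12\tau_jv_j^2+O(\ln T)$. By independence, $\ln\E_\rho Z^2\le-\Gh T+O(\ln T)$.

It remains to approximate $Z$ by terminal gaps of history policies. Since $Z$ is bounded and has $\Q$-mean one, $Z=1-\int_0^T\theta_t\,dR_t$ with $\E_\Q(\int\theta^2dt)^2<\infty$. Approximate $\theta$ in the corresponding norm by bounded, nowhere vanishing, predictable step processes $\theta^i$ on deterministic grids that contain the $t_j$. By BDG, $1-\int\theta^idR\to Z$ in $L^4(\Q)$, and hence in $L^2(\PP_\rho)$ for each $\rho$.

Take the action $\theta_t^ie_j$ in block $j$. On each grid interval $dR=-dY/\theta^i$, so by induction the path of $R$, and with it the action, is a function of the past path of $Y$. Equation (\ref{sde}) is solved uniquely, interval by interval, with $dR=e_j\cdot\rho\,dt+\mathrm{sgn}(\theta^i)\,dB$. This process $R$ has the law $\PP_\rho$. So we have admissible history policies whose losses tend to $\E_\nu Z^2$.

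(ii) Take $v=|\bar\rho_q|$ and a unit vector $e$ with $e\cdot\bar\rho_q=|\bar\rho_q|$. Jensen's inequality gives $G(q)\ge|\bar\rho_q|^2\ge\Gl$. Together with (\ref{H}), this proves $\Gl\le\Gamma\le\Gh$. Since $h(-v,-r)=h(v,r)$, the maximum in $H(q)$ is attained with $v\ge0$. For such $v$ we have $h(v,r)\le g(v,r)+g(0,-r)$. Hence $H(q)\le2G(q)$, and $\Gh\le2\Gamma$.

It remains to show that $\Gamma=\Gl$ implies $\Gh=\Gl$. If $\rho_*=0$, this follows from $\Gh\le2\Gamma$. Suppose $\rho_*\ne0$, and let $q$ minimize $G$. Then $|\bar\rho_q|^2\le G(q)=|\rho_*|^2$, so $\bar\rho_q=\rho_*$. Since $\rho\cdot\rho_*\ge|\rho_*|^2$ on $K$, equality holds on the support of $q$.

Let $e_*=\rho_*/|\rho_*|$ and $A_q=\rho_*\rho_*'+\frac12\mathrm{Cov}_q$. For a unit vector $e$ close to $e_*$, put $v=e\cdot\rho_*>0$. Then $v+e\cdot\rho>0$ on the support of $q$, and so
\[
e'A_qe=\sum_\rho q_\rho\,h(v,e\cdot\rho)=\sum_\rho q_\rho\,g(v,e\cdot\rho)\le|\rho_*|^2=e_*'A_qe_* .
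\]
A local maximum of a quadratic form on the unit sphere is a global maximum. Thus $H(q)=|\rho_*|^2$.

(iii) Let $\chi$ be standard normal. The derivative of $\E g(v,\chi)$ in $v$ is $v\Phi(v)+\varphi(v)-2v$. It is strictly decreasing and vanishes at $v_*$. Since $\E(v+\chi)_+^2=v(v\Phi(v)+\varphi(v))+\Phi(v)$, we get
\[
\max_{v\ge0}\E g(v,\chi)=\E g(v_*,\chi)=\kappa/2 .
\]

Put $S_q=\sum_\rho q_\rho\rho\rho'$, so that $H(q)=\frac12\lambda_{\max}(S_q+\bar\rho_q\bar\rho_q')$. When $K=-K$, symmetrizing $q$ preserves $S_q$ and removes the mean. Hence $2\Gh=\min_q\lambda_{\max}(S_q)$. By the minimax theorem, there is a matrix $M\succeq0$ of trace one with $\rho'M\rho\ge2\Gh$ for all $\rho\in K$.

Let $\xi\sim\mathcal N(0,M)$ and $v=v_*\sqrt{2\Gh}$. The function $g$ is homogeneous of degree two, so $\sum_\rho q_\rho\,g(v,\xi\cdot\rho)\le|\xi|^2G(q)$ for every $q$. It is also convex in its second argument, so $\E g(v,x\chi)$ is nondecreasing in $x\ge0$. Taking expectations and using $\E|\xi|^2=1$, we obtain
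\[
G(q)\ge\sum_\rho q_\rho\,\E g\big(v,\sqrt{\rho'M\rho}\,\chi\big)\ge2\Gh\,\E g(v_*,\chi)=\kappa\,\Gh .
\]

For sharpness, let $K$ be a finite symmetric subset of the sphere of radius $\sqrt d$ that contains its $2d$ points on the coordinate axes. Every $S_q$ has trace $d$, and the uniform law on those $2d$ points has $S_q=I$. So $\Gh=\frac12$. As $K$ becomes dense in the sphere, we can choose $q$ converging weakly to the uniform law on the sphere. Then $G(q)\to\max_{v\ge0}\E g(v,\chi_d)$, where $\chi_d$ is one coordinate of a uniform point on that sphere. This maximum is attained in $[0,1]$, because $\E g(v,\chi_d)\le\frac12(1-v^2)$. As $d\to\infty$, $\chi_d$ converges to $\chi$ in law, and its second moment equals one, so the maximum tends to $\kappa/2$. Since $\Gamma\le G(q)$, the ratio $\Gamma/\Gh$ comes arbitrarily close to $\kappa$.
\end{proof}

\section{Dollar Positions with Unequal Covariances}\label{unequal}

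Suppose that the baskets are finitely many pairs $(b,\Sigma)$ of mean excess return vectors and positive definite covariance matrices, and that one feedback for the dollar position $u$ must serve them all. In (\ref{digital}), replace the unit vector by a dollar direction $k\ne0$. In a block $[0,\tau]$, with $s^2=k'\Sigma k$, the normalized gap satisfies
\[
dp_t=-\mathcal I(p_t)(\tau-t)^{-1/2}(k\cdot b\,dt+s\,dB_t).
\]
By It\^o's formula, the process $\xi_t=(1-t/\tau)^{s^2/2}\,\Phi^{-1}(p_t)$ obeys
\[
d\xi_t=-\tau^{-1/2}(1-t/\tau)^{(s^2-1)/2}(k\cdot b\,dt+s\,dB_t).
\]
Thus $\xi_\tau$ is normal with variance $1$ and mean $\Phi^{-1}(p_0)-r_k\sqrt\tau$, where
\[
r_k=\frac{2\,k\cdot b}{1+k'\Sigma k},
\]
and $p_\tau=\mathbf 1_{\{\xi_\tau>0\}}$. So the terminal law in Lemma \ref{block} holds with $r=r_k$, whatever the volatility, and admissibility follows as in that lemma.

The set of vectors $(r_k(b,\Sigma))_{(b,\Sigma)}$, for $k\in\R^d$, is compact, because $r_k\to0=r_0$ as $|k|\to\infty$. In a block with $k=0$ we do not trade and keep the level $\ell$ unchanged, which contributes a factor $1\le e^{-\tau g(v,0)}$. The proof of the upper bound in Theorem \ref{t1} therefore shows that the exponent
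\[
\min_q\ \max_{k\in\R^d,\ v\ge0}\ \sum_{(b,\Sigma)}q_{(b,\Sigma)}\ g\Big(v,\frac{2\,k\cdot b}{1+k'\Sigma k}\Big)
\]
is attainable. It is positive whenever no basket has $b=0$. If all baskets share $\Sigma=\sigma'\sigma$, then $r_k=e\cdot\rho$ with $e=2\sigma k/(1+|\sigma k|^2)$, which ranges over the unit ball, and the expression reduces to $\Gamma$. We do not claim that it is optimal when the covariances differ.

\end{document}
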